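\documentclass[12pt,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}

\title{Convergence of the Myopic Adjustment Process is Undecidable for Two-Strategy Mean Field Games with Polynomial Rewards}
\author{Claude}
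\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we establish a limit to the convergence theory of Neumann's myopic adjustment process. We consider finite mean field games with constant transition rates in which the agents face one binary choice in one state, and in which both strategies push the population strictly towards the set where they are tied. For affine rewards, we show that every trajectory converges to a stationary equilibrium. For polynomial rewards with rational coefficients, we show that local and global convergence are undecidable. This holds even for fixed transition rates, a strongly concave potential of bounded degree and a unique, explicitly known stationary equilibrium. Moreover, without the requirement of a potential, we construct a single game for which convergence is undecidable as a function of the discount rate.
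\end{abstract}

\section{Introduction}

Mean field games, which go back to \citet{LL} and \citet{HMC}, describe the interaction of a continuum of agents who each solve a control problem. We work with the model with finitely many states and actions of \citet{DGG}, whose stationary equilibria have been characterized by \citet{NeuStat}. Since equilibrium play requires a correct forecast of the whole population, one would like to know whether simpler behaviour leads to the same outcome.

For this purpose \citet{Neu} proposed the myopic adjustment process, in which the agents optimize at each instant as if the current population distribution were permanent. For constant irreducible rates she proves local convergence to equilibria with a unique optimal strategy. She also proves a global theorem for games with two relevant strategies. In case (iii) of that theorem, both strategies push the population towards the set where they are tied. The conclusion is that a trajectory either converges or eventually stays in this set, and the motion inside the set is left to arguments adapted to the example at hand. More recently, \citet{LWC} proved convergence of a tie-broken version of the process in a ride-hailing model with three states. They also found a periodic trajectory, which relies on ties that persist on an open set.

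It is natural to look for a further condition that settles the remaining alternative. One candidate is Lasry--Lions monotonicity. It gives global convergence of best response dynamics in static population games \citep{HS}, and it enters the local convergence theorem of \citet{Mou} for myopic agents with diffusion dynamics. Another candidate is a potential, as used for fictitious play by \citet{CH}. Failing that, one might hope for a characterization in terms of higher derivatives of the data.

We show that no effective characterization exists. Our games have constant irreducible rates and a binary choice in a single state, and they satisfy the conditions of case (iii) strictly. Within this class affine rewards always lead to convergence. In contrast, for every recursively enumerable set $E$ of positive integers we construct a polynomial family of such games $\Gamma_s$, $s\in[0,1]$, with strongly concave potentials. All of them have the same transition rates and the same unique stationary equilibrium. If $\nu\notin E$, this equilibrium is globally asymptotically stable in $\Gamma_{1/\nu}$. If $\nu\in E$, then arbitrarily close to it there are open sets of initial distributions whose trajectories do not converge. In a second construction, for which we claim no potential or monotonicity, the rewards are fixed as well and the parameter is the discount rate.

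Several undecidability results are related to ours. \citet{AFP} show that reachability is undecidable for the replicator dynamics in general matrix games. The closest results answer a question of Arnold on polynomial vector fields: \citet{Kor} proves that Lyapunov stability is undecidable, and \citet{SLL} prove the same for asymptotic stability. These theorems leave all components of the vector field free. In our games each strategy generates a linear, exponentially ergodic flow, and the nonlinearity acts through one number, the share of agents who take the second action. Our construction reproduces a given vector field only if it has a suitable linear part, and only up to errors of high order. We therefore give a new reduction in which both stability and non-convergence survive such errors. It does not use the results just cited.

Section \ref{sec:model} introduces the games and the process. Section \ref{sec:results} treats affine rewards and states the undecidability theorems. In Section \ref{sec:ode} we encode $E$ in a linear system with scalar polynomial feedback, and in Section \ref{sec:games} we turn this system into a game. The appendix contains the estimates for the encoding.

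\section{The Myopic Adjustment Process for a Single Binary Choice}\label{sec:model}

Let $\mathcal S$ be a finite set of states, let $\PS$ be the probability simplex over it, and let $\{1,2\}$ be the set of actions. An agent in state $i$ who uses action $a$ jumps to $j\ne i$ at rate $Q^a_{ij}$ and earns $r_{ia}(m)$ per unit of time. Here $Q^1,Q^2$ are conservative generators and $m\in\PS$ is the population distribution. Rewards are discounted at rate $\beta\in(0,1)$.

If $m$ is frozen, a deterministic stationary strategy $d$, with generator $Q^d$ and reward vector $r^d(m)$, has the value $V^d(m)=(\beta I-Q^d)^{-1}r^d(m)$. Let $\mathcal D(m)$ be the set of those $d$ whose value is maximal in every component. This set is non-empty, and its convex hull is the set of optimal stationary strategies \citep[Section 3]{NeuStat}. A \emph{stationary equilibrium} is a distribution $m$ together with a strategy in $\conv\mathcal D(m)$ that leaves $m$ invariant. A trajectory of the \emph{myopic adjustment process} is an absolutely continuous solution of
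\[
\dot m(t)\in\conv\{(Q^d)^Tm(t): d\in\mathcal D(m(t))\}.
\]
For continuous rewards a trajectory $m:[0,\infty)\to\PS$ exists from every initial distribution, and the constant trajectories are exactly the stationary equilibrium distributions \citep[Theorem 3.2 and Remark 3.3]{Neu}.

\begin{definition}
A \emph{one-switch game} is a game with a distinguished state $0$ such that
\begin{itemize}
\item $Q^1$ and $Q^2$ are irreducible, do not depend on $m$ and agree outside row $0$, and
\item the rewards are polynomials in $m$, and $r_{i2}<r_{i1}$ on $\PS$ for all $i\neq0$.
\end{itemize}
\end{definition}

Let $d^a$ be the strategy that uses action $a$ in state $0$ and action $1$ elsewhere. Its generator is $Q^a$. With $e_0$ the unit vector of state $0$, put
\begin{equation}\label{eq:g}
\begin{gathered}
q=(Q^2-Q^1)^Te_0,\qquad \omega=(\beta I-(Q^1)^T)^{-1}q,\\
g(m)=r_{02}(m)-r_{01}(m)+\sum_{i\in\mathcal S}\omega_i r_{i1}(m).
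\end{gathered}
\end{equation}
We call $g$ the \emph{switching function} and write $Z=\{m\in\PS:g(m)=0\}$.

\begin{lemma}
In a one-switch game $\mathcal D(m)$ equals $\{d^1\}$, $\{d^1,d^2\}$ or $\{d^2\}$ according as $g(m)$ is negative, zero or positive.
\end{lemma}

\begin{proof}
Outside state $0$, action $2$ has the same rates as action $1$ and a smaller reward. Hence $\mathcal D(m)\subseteq\{d^1,d^2\}$. Moreover,
\[
(\beta I-Q^2)(V^{d^2}-V^{d^1})=r^{d^2}-r^{d^1}+(Q^2-Q^1)V^{d^1}=g(m)e_0,
\]
and all entries of $(\beta I-Q^2)^{-1}e_0$ are positive.
\end{proof}

The following assumption is the strict form of condition (iii) in Theorem 5.1 of \citet{Neu}.

\begin{assumption}\label{A}
For all $m\in Z$ we have $\langle (Q^1)^Tm,\nabla g(m)\rangle>0>\langle (Q^2)^Tm,\nabla g(m)\rangle$.
\end{assumption}

\begin{lemma}\label{lem:slide}
Under Assumption \ref{A}, a trajectory that meets $Z$ stays in $Z$ and from then on solves
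\begin{equation}\label{eq:slide}
\dot m=(Q^1)^Tm+\alpha(m)m_0q,\qquad
\alpha(m)=-\frac{\langle (Q^1)^Tm,\nabla g(m)\rangle}{m_0\langle q,\nabla g(m)\rangle}\in(0,1).
\end{equation}
In particular, trajectories are unique. A trajectory that starts at a small distance $\delta$ from $Z$ meets $Z$ within time $O(\delta)$.
\end{lemma}

\begin{proof}
By compactness there are $c,\delta_0>0$ such that $\frac{d}{dt}|g(m(t))|\le-c$ whenever $0<|g(m(t))|\le\delta_0$. This gives the invariance of $Z$ and the last claim. On $Z$ the velocity is $(Q^1)^Tm+\alpha m_0q$, where $\alpha\in[0,1]$ is the weight of $d^2$. The identity $\langle\dot m,\nabla g(m)\rangle=0$, valid almost everywhere, determines $\alpha$.
\end{proof}

\section{Convergence for Affine and Polynomial Rewards}\label{sec:results}

For affine rewards the remaining alternative in the global theorem of \citet{Neu} can be settled without further conditions.

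\begin{theorem}\label{thm:affine}
In a one-switch game with affine rewards that satisfies Assumption \ref{A}, every trajectory converges to the distribution of a stationary equilibrium.
\end{theorem}

\begin{proof}
A trajectory that never meets $Z$ follows one generator $Q^a$ and converges to its invariant distribution. By continuity of $g$, the strategy $d^a$ is optimal there.

Since $\nabla g$ is constant, \eqref{eq:slide} is a linear equation $\dot m=Tm$, and $Z$ is a polytope which it leaves forward invariant. Let $z_1,\dots,z_k$ be the vertices of $Z$. The vector $Tz_i$ lies in the tangent cone of $Z$ at $z_i$, so $Tz_i=\sum_{j\ne i}G_{ij}(z_j-z_i)$ with $G_{ij}\geq0$. Complete these numbers to a conservative generator $G$. Then $e^{tT}z_i=\sum_j(e^{tG})_{ij}z_j$. The transition matrices of a finite continuous-time Markov chain converge as $t\to\infty$. Hence every trajectory in $Z$ converges, and its limit is a rest point of \eqref{eq:slide}.
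\end{proof}

For polynomial rewards we distinguish two opposite kinds of behaviour.

\begin{definition}
A stationary equilibrium with distribution $\bar m$ is \emph{globally learnable} if $\bar m$ is Lyapunov stable and every trajectory converges to $\bar m$. It is \emph{locally unlearnable} if every neighbourhood of $\bar m$ in $\PS$ contains a non-empty relatively open set of initial distributions whose trajectories have no limit.
\end{definition}

From now on $E\subseteq\{1,2,\dots\}$ is a fixed recursively enumerable set, that is, a set whose elements can be listed by an algorithm. The letter $\nu$ denotes a positive integer.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$ be rational. There are a finite set $\mathcal S$, rational generators $Q^1,Q^2$ with positive off-diagonal entries and a polynomial $\Psi\in\Q[s,m]$ such that, for every $s\in[0,1]$, the rewards
\[
r_{ia}(m)=\frac{\partial\Psi}{\partial m_i}(s,m)-1_{\{i\ne0,\,a=2\}}
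\]
define a one-switch game $\Gamma_s$ with the following properties:
\begin{itemize}
\item[(i)] Assumption \ref{A} holds and there is exactly one stationary equilibrium. Its strategy is $\frac12(d^1+d^2)$ and its distribution $\bar m$ is the invariant distribution of $\bar Q=\frac12(Q^1+Q^2)$.
\item[(ii)] If $s=1/\nu$, the equilibrium is globally learnable for $\nu\notin E$ and locally unlearnable for $\nu\in E$.
\item[(iii)] The Hessian of $\Psi(s,\cdot)$ is negative definite on $\PS$. In particular, the game is strongly monotone in the sense of Lasry and Lions.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:discount}
There are rational generators and polynomial rewards with rational coefficients, all independent of $\beta$, which define a one-switch game with property (i) for every $\beta\in(0,1)$. For $\beta=1/\nu$ with $\nu\ge2$, its equilibrium is globally learnable if $\nu\notin E$ and locally unlearnable if $\nu\in E$.
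\end{theorem}

\begin{corollary}
Let $E$ be the halting set and consider the games $\Gamma_{1/\nu}$ of Theorem \ref{thm:main}. No algorithm decides, given $\nu$, whether all trajectories converge, or whether all trajectories starting sufficiently near $\bar m$ converge. Moreover, any sufficient condition for either property that can be confirmed by a finite computation whenever it holds fails for infinitely many of these games whose equilibrium is globally learnable.
\end{corollary}

\begin{proof}
Both properties hold exactly for $\nu\notin E$. A condition as described defines a recursively enumerable subset of the complement of $E$. If it missed only finitely many elements, this complement would be recursively enumerable and $E$ would be decidable.
\end{proof}

\begin{remark}
For rational polynomial data, eigenvalue conditions and sign conditions on finitely many derivatives over semialgebraic sets are decidable \citep{Tar}. Thus no refinement of this kind can make the conditions of \citet{Neu} necessary and sufficient, either globally or locally at mixed equilibria. Our examples are degenerate, since the linearization of \eqref{eq:slide} at $\bar m$ has purely imaginary eigenvalues. The number of states and the degree of the rewards do not depend on $\nu$, but they are large and we do not estimate them. In particular, we leave the case of quadratic rewards open. \hfill$\triangle$
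\end{remark}

\section{A Linear System with Scalar Feedback}\label{sec:ode}

We identify $\mathbb C^d$ with the Euclidean space $\R^{2d}$ and write $\Omega$ for the skew-symmetric map $\Omega x=(\ii x_1,2\ii x_2,\dots,d\,\ii x_d)$. We say that a vector field \emph{has traps} if every neighbourhood of $0$ contains a compact forward invariant set that has non-empty interior and does not contain $0$.

\begin{proposition}\label{prop:core}
There are integers $d,N\geq2$, a number $\varrho_0>0$, a polynomial vector field $U_s$ on $\R^{2d}$ with coefficients in $\Q[s]$ and without constant or linear terms, and a smooth function $L$ on $\R^{2d}\setminus\{0\}$ with
\[
L(x)=|x|^2+O(|x|^4),\qquad \nabla L(x)=2x+O(|x|^3)\quad(x\to0),\qquad \langle\nabla L(x),\Omega x\rangle=0,
\]
such that the following holds for $s=1/\nu$:
\begin{itemize}
\item[(i)] If $\nu\notin E$, then $\langle\nabla L(x),U_s(x)\rangle\le-\frac12|x|^N$ for $0<|x|\le\varrho_0$.
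\item[(ii)] If $\nu\in E$, then $\Omega x+U_s(x)+\Delta(x)$ has traps for every smooth vector field $\Delta$ with $\Delta(x)=O(|x|^{N+1})$ as $x\to0$.
\end{itemize}
\end{proposition}

The proof is given in the appendix. Its idea is to represent $E$ by a Diophantine equation and to assign an oscillator to each unknown. The amplitudes of the oscillators lock onto large zeros of the Bessel function $J_0$, whose differences are close to integer multiples of $\pi$. The distance to the origin decreases on average unless these integers solve the equation. Since the locking is attracting, it survives perturbations.

The next lemma moves the whole nonlinearity into one scalar function. It is essential that the constant $C_0$ does not depend on the ball $B$, because in Section \ref{sec:games} the ball is chosen in terms of $C_0$.

\begin{lemma}\label{lem:input}
There are a rational $\sigma\in(0,\frac12)$, a vector $b\in\Q^{2d}$ and a constant $C_0>0$ with the following property. Put $A=\Omega-\sigma I$. For every closed ball $B$ with centre $0$ and radius at least $1$ there is a polynomial $p_s(x)\in\Q[s,x]$ such that $G_s(x)=Ax+b\,p_s(x)$ satisfies:
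\begin{itemize}
\item[(i)] For $s\in[0,1]$ we have $p_s(0)=0$ and, on $B$,
\[
|b|\,|\nabla p_s|\le\tfrac12,\qquad |p_s|\le C_0,\qquad |\langle\nabla p_s,G_s\rangle|\le C_0.
\]
\item[(ii)] If $\nu\notin E$, the origin is Lyapunov stable for $G_{1/\nu}$ and attracts every point of $B$.
\item[(iii)] If $\nu\in E$, then $G_{1/\nu}$ has traps.
\end{itemize}
\end{lemma}

We first cut off $U_s$. Then we use one observable and its time derivatives as coordinates, which is the classical observability normal form \citep[see][]{GB}. Finally, we approximate the resulting feedback by a polynomial with the same Taylor expansion up to order $N$.

\begin{proof}
Let $\theta:\R^{2d}\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in the open unit ball. Define
\[
X_s(x)=Ax+\theta(x/\sigma)\big(\sigma x+U_s(x)\big).
\]
This field equals $\Omega x+U_s(x)$ near $0$ and $Ax$ for $|x|\ge\sigma$.

Put $o(x)=\sum_i\re x_i$. For a vector field $X$ let $\mathcal O_X=(o,Xo,\dots,X^{2d-1}o)$, where $X$ acts by differentiation. The linear map $\mathcal O_\Omega$ is invertible, because in the variables $x_i,\bar x_i$ it is a multiple of the Vandermonde matrix with the distinct nodes $\pm\ii,\dots,\pm d\,\ii$. For small $\sigma$, therefore, the rational matrix $\mathcal O_A$ has a bounded inverse. Set
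\[
\Phi_s=\mathcal O_A^{-1}\circ\mathcal O_{X_s},\qquad b=\mathcal O_A^{-1}(0,\dots,0,1)^T.
\]
The rescaled field $X_s(\sigma x)/\sigma$ differs from $Ax$ by $\theta(x)(\sigma x+U_s(\sigma x)/\sigma)$. This term is supported in the unit ball and is $O(\sigma)$ in $C^{2d}$, uniformly in $s\in[0,1]$. Rescaling preserves bounds on first derivatives, so $D\Phi_s=I+O(\sigma)$ and $\nabla(X_s^{2d}o)=\nabla(o\circ A^{2d})+O(\sigma)$ on $\R^{2d}$. For small $\sigma$ the map $\Phi_s$ is thus a diffeomorphism with $\|D\Phi_s-I\|\le\frac12$. It fixes $0$ and all $x$ with $|x|\ge\sigma$, and so it maps $B$ onto $B$.

Let $\dot x=X_s(x)$ and $\tilde x=\Phi_s(x)$. Since $o(A^k\tilde x)=X_s^ko(x)$ for $k<2d$, the vectors $\mathcal O_A\dot{\tilde x}$ and $\mathcal O_AA\tilde x$ differ only in the last coordinate. Hence
\[
\dot{\tilde x}=A\tilde x+b\,\psi_s(\tilde x),\qquad \psi_s=(X_s^{2d}o)\circ\Phi_s^{-1}-o\circ A^{2d}.
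\]
The function $\psi_s(x)$ is smooth in $(s,x)$, vanishes at $0$ and for $|x|\geq\sigma$, and has gradient $O(\sigma)$. Fix a rational $\sigma<\min\{\varrho_0,\frac12\}$ so small that $|b|\,|\nabla\psi_s|\le\frac14$ everywhere and that
\[
L\geq\tfrac12|x|^2,\qquad |\nabla L|\le3|x|,\qquad \langle\nabla L,x\rangle\ge|x|^2\qquad\text{for }0<|x|\le\sigma.
\]
Put $C_0=1+\sup_{s,x}\big(|\psi_s|+|\langle\nabla\psi_s,Ax+b\psi_s\rangle|\big)$, which is finite.

Near $0$ the maps $\Phi_s$ and $X_s^{2d}o$ are polynomials with coefficients in $\Q[s]$. The linear part $\mathcal O_A^{-1}\mathcal O_\Omega$ of $\Phi_s$ does not depend on $s$. By formal inversion, all Taylor coefficients of $\psi_s$ at $0$ lie in $\Q[s]$. Write $\psi_s$ as its Taylor polynomial of degree $N$ plus $\sum_{|\gamma|=N+1}x^\gamma\psi^\gamma(s,x)$ with smooth functions $\psi^\gamma$. We obtain $p_s$ by replacing each $\psi^\gamma$ by a rational polynomial that is close to it in $C^1([0,1]\times B)$. For a sufficiently good approximation (i) holds.

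Moreover, $\Phi_s$ conjugates $X_s+\Delta_s$ to $G_s$, where
\[
\Delta_s(x)=D\Phi_s(x)^{-1}b\,(p_s-\psi_s)(\Phi_s(x)).
\]
Given $\delta>0$, we can arrange that $|\Delta_s(x)|\le\delta|x|^{N+1}$ on $[0,1]\times B$. Then (iii) follows from Proposition \ref{prop:core}(ii).

For small $\delta$ we have $\langle x,X_s+\Delta_s\rangle\le-\frac\sigma2|x|^2$ for all $x\in B$ with $|x|\ge\sigma$. So every solution in $B$ enters the ball $|x|\le\sigma$ and stays there. If $s=1/\nu$ with $\nu\notin E$, then for $0<|x|\le\sigma$, with $\theta=\theta(x/\sigma)$,
\[
\langle\nabla L,X_s+\Delta_s\rangle\le-\tfrac\theta2|x|^N-\sigma(1-\theta)|x|^2+3\delta|x|^{N+2}\le-(\sigma-3\delta)|x|^N.
\]
For $\delta<\sigma/3$ this makes $L$ a strict Lyapunov function, which proves (ii).
\end{proof}

\section{Construction of the Games}\label{sec:games}

We keep $\sigma,A,b,C_0$ from Lemma \ref{lem:input}. Put $\lambda=\sigma/2$, $\lambda_1=\lambda/2$ and $\lambda_2=3\lambda/2$, and fix a rational $\kappa>10C_0/\lambda$. In our games an agent returns to state $0$ at rate $\lambda$ and chooses whether to leave it at rate $\lambda_1$ or $\lambda_2$. Each state $i\ne0$ carries a point $\zeta_i\in\R^{2d}$, and we observe the linear statistics
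\[
x(m)=\sum_{i\ne0}m_i\zeta_i,\qquad v(m)=\kappa\Big(m_0-\sum_{i\ne0}m_i\Big).
\]
The first step makes them obey $\dot x=Ax+bv$ under both actions. It uses an invariant polytope, as in the realization theory of positive systems \citep{OMK}.

\begin{lemma}\label{lem:gen}
There are a closed ball $B$ with centre $0$ and radius at least $1$, rational points $\zeta_1,\dots,\zeta_S\in B$ that affinely span $\R^{2d}$, and rational generators $Q^1,Q^2$ on $\mathcal S=\{0,\dots,S\}$ with the following properties. The generators have positive off-diagonal entries and agree outside row $0$, and for $a=1,2$ and all $m\in\R^{\mathcal S}$
\begin{equation}\label{eq:factor}
x\big((Q^a)^Tm\big)=Ax(m)+b\,v(m),\qquad \big((Q^a)^Tm\big)_0=\lambda\sum_{i\ne0}m_i-\lambda_am_0.
\end{equation}
\end{lemma}

\begin{proof}
For a large integer $\Lambda$ the matrix $I+\Lambda^{-1}(A+\lambda I)$ has norm
\[
\vartheta=\sqrt{(1-\lambda/\Lambda)^2+d^2/\Lambda^2}<1.
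\]
Choose the radius $\varrho\ge1$ of $B$ such that $\kappa|b|/\Lambda<(1-\vartheta)\varrho/2$ and $\kappa|b|/\lambda_1<\varrho/2$. Choose rational points $\zeta_i\in B$ whose convex hull contains the ball of radius $(1+\vartheta)\varrho/2$ around $0$. The points
\[
\zeta_i+\Lambda^{-1}\big((A+\lambda I)\zeta_i-\kappa b\big)\qquad\text{and}\qquad \kappa b/\lambda_a
\]
are rational and lie in the interior of this hull. They are therefore convex combinations $\sum_j\mu_{ij}\zeta_j$ and $\sum_j\mu^a_j\zeta_j$ with positive rational weights. For $i,j\ne0$ define
\[
Q^a_{ij}=\Lambda\mu_{ij}-(\Lambda+\lambda)1_{\{i=j\}},\quad Q^a_{i0}=\lambda,\quad Q^a_{0j}=\lambda_a\mu^a_j,\quad Q^a_{00}=-\lambda_a.
\]
Then $\sum_{j\ne0}Q^a_{ij}\zeta_j$ equals $A\zeta_i-\kappa b$ for $i\ne0$ and $\kappa b$ for $i=0$. This yields \eqref{eq:factor}.
\end{proof}

Let $p_s$ be the polynomial that Lemma \ref{lem:input} provides for this ball, and define
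\[
g_s(m)=v(m)-p_s(x(m)).
\]
We state the next lemma for any state space on which \eqref{eq:factor} holds, since we use it twice.

\begin{lemma}\label{lem:dyn}
Consider a one-switch game whose generators satisfy \eqref{eq:factor} for points $\zeta_i\in B$ that affinely span $\R^{2d}$. Suppose that its switching function is a positive constant multiple of $g_s$ for some $s\in[0,1]$. Then it has properties (i) and (ii) of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
On $\PS$ we have $x(m)\in B$ and $v(m)=\kappa(2m_0-1)$. On $Z$ we have $|v|=|p_s(x)|\le C_0$, hence $0.45<m_0<0.55$. By \eqref{eq:factor}, for $m\in Z$,
\[
\langle (Q^a)^Tm,\nabla g_s(m)\rangle=2\kappa\big(\lambda(1-m_0)-\lambda_am_0\big)-\langle\nabla p_s,G_s\rangle(x(m)).
\]
The first term exceeds $\kappa\lambda/4>C_0$ for $a=1$ and is below $-\kappa\lambda/4$ for $a=2$. This proves Assumption \ref{A}.

Every trajectory meets $Z$. Indeed, if $g_s<0$ at all times, then $m_0\to2/3$ and $v\to\kappa/3>C_0$, a contradiction. If $g_s>0$ at all times, then $m_0\to2/5$ and $v\to-\kappa/5<-C_0$, again a contradiction.

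On $Z$ write \eqref{eq:slide} as $\dot m=\bar Q^Tm+\eta q$ with $\eta=(\alpha-\frac12)m_0$. Then \eqref{eq:factor} gives $\dot x=Ax+bv$ and $\dot v=-2\lambda v-2\kappa\lambda\eta$. Since $v=p_s(x)$, we obtain
\begin{equation}\label{eq:cascade}
\dot x=G_s(x),\qquad \dot m=\bar Q^Tm+\eta(x)q,\qquad
\eta(x)=-\frac{2\lambda p_s(x)+\langle\nabla p_s,G_s\rangle(x)}{2\kappa\lambda}=O(|x|).
\end{equation}
If $x\in B$ and $G_s(x)=0$, then $|x|\le|Ax|=|b|\,|p_s(x)|\le|x|/2$, so $x=0$. A constant trajectory therefore has $\eta=0$, that is, $\alpha=\frac12$ and $m=\bar m$. Conversely, \eqref{eq:factor} gives $\bar m_0=\frac12$ and $x(\bar m)=0$, so $\bar m\in Z$. This proves (i).

Let $s=1/\nu$ with $\nu\notin E$. Since $\bar Q$ is irreducible, $e^{t\bar Q^T}$ decays exponentially on vectors with sum zero. By \eqref{eq:cascade} there are $c,C>0$ such that all trajectories in $Z$ satisfy
\[
|m(t)-\bar m|\le Ce^{-ct}|m(0)-\bar m|+C\int_0^te^{-c(t-\tau)}|x(m(\tau))|\,d\tau.
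\]
By Lemma \ref{lem:input}(ii), $\bar m$ is stable and globally attracting within $Z$. All trajectories meet $Z$, and those starting near $\bar m$ do so near $\bar m$ by Lemma \ref{lem:slide}. Hence the equilibrium is globally learnable.

Let $s=1/\nu$ with $\nu\in E$. By Lemma \ref{lem:input}(iii) there are points $x^*$ arbitrarily close to $0$ in the interior of a compact forward invariant set $\mathcal T\subseteq B\setminus\{0\}$ of $G_s$. The map $(x,v)$ sends the vectors with sum zero onto $\R^{2d}\times\R$, and $\bar m$ has positive entries. Thus there is an $m^*\in\PS$ at distance $O(|x^*|)$ from $\bar m$ with $x(m^*)=x^*$ and $v(m^*)=p_s(x^*)$. By Lemma \ref{lem:slide}, every trajectory starting close enough to $m^*$ meets $Z$ at a point with $x(m)\in\mathcal T$, and from then on $x(m(t))\in\mathcal T$. A limit of this trajectory would give a zero of $G_s$ in $\mathcal T$, which does not exist.
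\end{proof}

It remains to find rewards with the right switching function.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the generators of Lemma \ref{lem:gen}. The vector $\omega$ in \eqref{eq:g} is rational and solves $\beta\omega=(Q^1)^T\omega+q$. We have $\sum_iq_i=0$, $q_0=-\lambda$ and $x(q)=0$. Hence $\sum_i\omega_i=0$, and \eqref{eq:factor} gives
\begin{equation}\label{eq:omega}
\omega_0=-\frac{\lambda}{\beta+3\lambda/2},\qquad v(\omega)=2\kappa\omega_0<0,\qquad (\beta I-A)x(\omega)=b\,v(\omega).
\end{equation}
Since $|(\beta I-A)x|\ge|\Omega x|\ge|x|$, it follows that $|x(\omega)|\le|b|\,|v(\omega)|$. By Lemma \ref{lem:input}(i), the derivative of $g_s$ in the direction $\omega$ satisfies
\begin{equation}\label{eq:concave}
\partial_\omega g_s=v(\omega)-\langle\nabla p_s,x(\omega)\rangle\le v(\omega)/2<0\qquad\text{on }\PS.
\end{equation}
Put $\mathsf Pm=m-(m_0/\omega_0)\omega$ and, for a positive integer $C$,
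\[
\Psi_0(s,m)=\int_0^{m_0/\omega_0}g_s(\mathsf Pm+t\omega)\,dt,\qquad \Psi(s,m)=\Psi_0(s,m)-C|\mathsf Pm|^2.
\]
These are rational polynomials. The kernel of $\mathsf P$ is spanned by $\omega$, so $\partial_\omega\Psi=\partial_\omega\Psi_0=g_s$. Thus the switching function of $\Gamma_s$ is $g_s$, and Lemma \ref{lem:dyn} gives (i) and (ii).

For (iii), consider the compact set of triples $(s,m,h)$ with $s\in[0,1]$, $m\in\PS$, $|h|=1$ and $\langle\nabla_m^2\Psi_0(s,m)h,h\rangle\ge0$. By \eqref{eq:concave} no such $h$ is a multiple of $\omega$. So $|\mathsf Ph|$ is bounded away from zero on this set, and $\nabla_m^2\Psi$ is negative definite on $[0,1]\times\PS$ once $C$ is large.
\end{proof}

For the second theorem we attach a clock to each agent. Rewards paid at different stages of the clock are discounted differently, which lets the switching function depend polynomially on $\beta$.

\begin{proof}[Proof of Theorem \ref{thm:discount}]
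Let $k$ be the degree of $p_s$ in $s$. Replace each state $i\ne0$ of Lemma \ref{lem:gen} by the states $(i,l)$, $0\le l\le k+1$, all of which carry the point $\zeta_i$. Under action $a$ the jumps and their rates are
\begin{align*}
0\to(j,0)&:\ Q^a_{0j}, & (i,l)\to(j,l)&:\ Q^a_{ij}\quad(j\neq i),\\
(i,l)\to0&:\ \lambda, & (i,l)\to(i,l+1)&:\ 1\quad(l\le k).
\end{align*}
The new generators are irreducible, agree outside row $0$ and satisfy \eqref{eq:factor}. In particular \eqref{eq:omega} holds for every $\beta$. Summing $\beta\omega=(Q^1)^T\omega+q$ over the states with label $l$, we find for $\omega^{(l)}=\sum_i\omega_{(i,l)}$ that
\[
(\beta+\lambda+1)\omega^{(0)}=\lambda_1\omega_0+\lambda>0,\qquad (\beta+\lambda+1)\omega^{(l)}=\omega^{(l-1)}\quad(1\le l\le k).
\]
Expand $g_s(m)=\sum_{l=0}^k(s+\lambda+1)^{k-l}\rho_l(m)$ with $\rho_l\in\Q[m]$. Pay the reward $\rho_l(m)$ in the states with label $l\le k$ and nothing in the other states, and subtract $1$ for action $2$ outside state $0$. The switching function is $\sum_{l\le k}\omega^{(l)}\rho_l=\omega^{(k)}g_\beta$ with $\omega^{(k)}>0$. Now apply Lemma \ref{lem:dyn} with $s=\beta$.
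\end{proof}

\appendix
\section{Appendix}

The proof of Proposition \ref{prop:core} uses first-order averaging, which we carry out explicitly. Limit cycles located at zeros of Bessel functions are classical \citep{HoSt}, and the oscillators below resemble the optomechanical model of \citet{MHG}. We need the following facts \citep{Wat}:
\[
J_0(k)=\frac1{2\pi}\int_0^{2\pi}e^{-\ii k\sin t}dt,\qquad
J_1(k)=-J_0'(k)=\frac k{2\pi}\int_0^{2\pi}\cos^2t\;e^{\ii k\sin t}dt,
\]
and, as $k\to\infty$,
\begin{equation}\label{eq:bessel}
\sqrt{\tfrac{\pi k}2}\,J_0(k)=\cos(k-\tfrac\pi4)+O(k^{-1}),\qquad
\sqrt{\tfrac{\pi k}2}\,J_1(k)=\sin(k-\tfrac\pi4)+O(k^{-1}).
\end{equation}
The first integral shows that $J_0$ and all its derivatives are bounded by $1$.

\begin{proof}[Proof of Proposition \ref{prop:core}]
\emph{Step 1: An auxiliary system.}
By the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat}, there is a $P\in\mathbb Z[z_1,\dots,z_n]$ such that $\nu\in E$ if and only if $P$ has an integer zero with $z_1=\nu$. Put
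\[
P_s(z)=P(z)^2+4(1+z_1^2)(sz_1-1)^2.
\]
If $\nu\in E$, then $P_{1/\nu}$ has an integer zero. If $\nu\notin E$, then $P_{1/\nu}\ge1$ on $\mathbb Z^n$. Indeed, for $z_1=\nu$ the first term is at least $1$. For $z_1\le\nu/2$ the second term is at least $1$, and in the remaining case it is at least $4z_1^2/\nu^2>1$.

Let $D\ge4$ bound the degree of $P_s$ in $z$, and let $\hat P_s(u)=u_{n+1}^DP_s(u_1/u_{n+1},\dots,u_n/u_{n+1})$ be the homogenization. The variables of our system are $\epsilon>0$ and $y=(w,\xi)\in\mathbb C^{n+2}\times\mathbb C^{n+2}$, with components indexed by $j=0,\dots,n+1$. Put $M=4D+20$ and
\begin{gather*}
k_j=\frac{|w_j|}\epsilon,\qquad u_j=\frac{|w_j|^2-|w_0|^2}{2\epsilon},\qquad u=(u_1,\dots,u_{n+1}),\\
R_s=50(|w_0|^2-1)^2+(u_{n+1}-3)^2+\epsilon|u|^{4D}+\hat P_s(u)^2.
\end{gather*}
The system is
\begin{equation}\label{eq:aux}
\begin{aligned}
w_j'&=\ii w_j+\epsilon^7\re (w_j)\re(\xi_j),\\
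\xi_j'&=\ii\epsilon^{-1}\re(w_j)\,\xi_j+\epsilon^7(1-\xi_j),\\
\epsilon'&=\epsilon^M\big(1-R_s-\epsilon^{-5}|\xi|^2\big).
\end{aligned}
\end{equation}
We abbreviate it as $y'=f(y,\epsilon)$, $\epsilon'=h_s(y,\epsilon)$. In real coordinates both right-hand sides are rational polynomials in $s,y,\epsilon,\epsilon^{-1}$.

Fix a simplex $\Sigma\subset\R^{4n+8}$ with rational vertices whose interior contains all $y$ with $|w_j|\le3$ and $|\xi_j|\le1$ for every $j$. In what follows $y\in\Sigma$ and $\epsilon$ is small, so that $h_s=O(\epsilon^{20})$. In Steps 2 to 4 all constants and thresholds are independent of $s\in[0,1]$. We will use the identity
\begin{equation}\label{eq:u}
u_j=|w_0|(k_j-k_0)+\tfrac\epsilon2(k_j-k_0)^2.
\end{equation}

\emph{Step 2: Detecting integers.}
We claim that for $s=1/\nu$ with $\nu\notin E$ and all small $\epsilon$,
\begin{equation}\label{eq:gap}
R_s+\epsilon^{-3}\sum_jJ_0(k_j)^2\ge2.
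\end{equation}
Suppose not. Then $0.89<|w_0|<1.1$, $1.5<u_{n+1}<4.5$ and $1\le|u|=O(\epsilon^{-1/(4D)})$. From $u_j=\frac\epsilon2(k_j-k_0)(k_j+k_0)$ we get $|k_j-k_0|\le3|u|$, so all $k_j$ lie between $1/(2\epsilon)$ and $2/\epsilon$. As $J_0(k_j)^2<2\epsilon^3$, formula \eqref{eq:bessel} gives $\cos(k_j-\frac\pi4)=O(\epsilon)$. Hence $k_j-k_0=\pi z_j+O(\epsilon)$ with integers $z_1,\dots,z_{n+1}$. By \eqref{eq:u},
\[
u=\pi|w_0|z+O(\epsilon|u|^2).
\]
The error tends to zero and $2.7<\pi|w_0|<3.5$, which forces $z_{n+1}=1$. Therefore
\[
\hat P_s(u)=(\pi|w_0|)^DP_s(z_1,\dots,z_n)+O(\epsilon|u|^{D+1})\ge2.7^D-O(\epsilon^{1/2}).
\]
This contradicts $R_s<2$.

\emph{Step 3: Averaging.}
For a smooth function $\varphi$ on $\mathbb C$ or on $\mathbb C\setminus\{0\}$ define
\[
\varphi^\circ(W)=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{\ii t}W)\,dt,\qquad
\varphi^\sharp(W)=\frac1{2\pi}\int_0^{2\pi}t\,\varphi(e^{\ii t}W)\,dt.
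\]
Integration by parts shows that the derivative of $\varphi^\sharp$ in the direction $\ii W$ is $\varphi-\varphi^\circ$. We apply this to $\phi(W)=e^{-\ii\im W}$. Here $\phi^\circ(W)=J_0(|W|)$, and $\phi,\phi^\circ,\phi^\sharp$ are smooth and bounded with bounded gradients.

The computations of this step remain valid if an error $O(\epsilon^{M+1})$ is added to each equation of \eqref{eq:aux}. Put $W_j=w_j/\epsilon$, so that $|W_j|=k_j=O(\epsilon^{-1})$. Then
\begin{equation}\label{eq:W}
W_j'=\ii W_j+\epsilon^7\re(W_j)\re(\xi_j)+O(\epsilon^{18}).
\end{equation}
In particular $(\im W_j)'=\re W_j+O(\epsilon^{18})$, which yields
\[
\big(\xi_j\phi(W_j)\big)'=\epsilon^7\big(\phi(W_j)-\xi_j\phi(W_j)\big)+O(\epsilon^{18}).
\]
Equation \eqref{eq:W} also gives
\[
\big(\phi^\sharp(W_j)\big)'=\phi(W_j)-J_0(k_j)+O(\epsilon^6),\qquad \big(J_0(k_j)\big)'=O(\epsilon^6|\xi_j|+\epsilon^{18}).
\]
Consequently, $c_j=\xi_j\phi(W_j)-\epsilon^7\phi^\sharp(W_j)$ satisfies
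\begin{equation}\label{eq:c}
c_j'=\epsilon^7\big(J_0(k_j)-c_j+O(\epsilon^6)\big),\qquad |c_j|=|\xi_j|+O(\epsilon^7).
\end{equation}

\emph{Step 4: A Lyapunov function.}
Define the smooth functions
\[
\Theta=\sum_jJ_0(k_j)\re c_j,\qquad L=\epsilon-2\epsilon^{M-10}\Theta
\]
of $(y,\epsilon)$. They do not depend on $s$. Since $\Theta=O(1)$, $\nabla_y\Theta=O(\epsilon^{-1})$ and $\partial_\epsilon\Theta=O(\epsilon^{-2})$, we have
\begin{equation}\label{eq:L}
L=\epsilon+O(\epsilon^2),\qquad\partial_\epsilon L=1+O(\epsilon),\qquad\nabla_yL=O(\epsilon^2).
\end{equation}
By Step 3 and the inequality $J_0(k_j)\re c_j\le\frac12J_0(k_j)^2+\frac12|c_j|^2$, there is a constant $C$ with
\[
\Theta'\ge\tfrac12\epsilon^7\sum_jJ_0(k_j)^2-C\big(\epsilon^6|\xi|^2+\epsilon^{13}\big).
\]
Along \eqref{eq:aux} we thus have, with a larger $C$,
\[
\epsilon^{-M}L'\le1-R_s-\epsilon^{-3}\sum_jJ_0(k_j)^2-(\epsilon^{-5}-C\epsilon^{-4})|\xi|^2+C\epsilon^3.
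\]
For $s=1/\nu$ with $\nu\notin E$, inequality \eqref{eq:gap} now shows that
\begin{equation}\label{eq:decrease}
\langle\nabla_yL,f\rangle+h_s\,\partial_\epsilon L\le0
\end{equation}
for all $y\in\Sigma$ and all $\epsilon$ below a threshold that does not depend on $\nu$.

\emph{Step 5: Invariant sets.}
Let $s=1/\nu$ with $\nu\in E$, and let $(z_1,\dots,z_n)$ be an integer zero of $P_s$. Put $z_0=0$ and $z_{n+1}=1$. In this step we allow errors $O(\epsilon^{M+1})$ in \eqref{eq:aux}, and constants may depend on these errors and on $z$.

Let $\tau_l$ be the $l$-th positive zero of $J_0$. For large $l$ put
\[
\epsilon_l=1/\tau_l,\qquad k_j^*=\tau_{l+z_j},\qquad\gamma_j=J_1(k_j^*).
\]
By \eqref{eq:bessel}, $k_j^*-k_0^*\to\pi z_j$ and $\gamma_j^2/\epsilon_l\to2/\pi$ as $l\to\infty$. We work in the region
\begin{equation}\label{eq:region}
\epsilon_l\le\epsilon\le2\epsilon_l,\qquad\tfrac12\le|w_j|\le3,\qquad|\xi_j|\le1\qquad(0\le j\le n+1).
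\end{equation}
Let $\chi(W)=(\re W)^2|W|^{-1}e^{\ii\im W}$. Then $\chi^\circ(W)=J_1(|W|)$, and $\chi$, $\chi^\sharp$ and $\nabla\chi^\sharp$ are $O(\epsilon^{-1})$ at $W_j$. From \eqref{eq:W} we get
\begin{align*}
k_j'&=\epsilon^7\re\big(\xi_j\phi(W_j)\chi(W_j)\big)+O(\epsilon^{18})=\epsilon^7\re\big(c_j\chi(W_j)\big)+O(\epsilon^{13}),\\
\big(\chi^\sharp(W_j)\big)'&=\chi(W_j)-J_1(k_j)+O(\epsilon^5).
\end{align*}
As $c_j'=O(\epsilon^7)$, the variable $a_j=k_j-k_j^*-\epsilon^7\re(c_j\chi^\sharp(W_j))$ satisfies
\begin{equation}\label{eq:a}
a_j'=\epsilon^7\big(J_1(k_j)\re c_j+O(\epsilon^5)\big),\qquad k_j=k_j^*+a_j+O(\epsilon^6).
\end{equation}
Put $H_j=|c_j|^2+a_j^2+\gamma_ja_j\re c_j$, which lies between $\frac12(|c_j|^2+a_j^2)$ and $2(|c_j|^2+a_j^2)$. Let $\mathcal T_l$ be the compact subset of \eqref{eq:region} on which $H_j\le\epsilon_l^6$ for all $j$. For large $l$, the point with $\epsilon=\frac32\epsilon_l$, $w_j=\epsilon k_j^*$ and $\xi=0$ is an interior point.

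On $\mathcal T_l$ the quantities $c_j$, $a_j$, $\xi_j$ and $k_j-k_j^*$ are $O(\epsilon^3)$. For large $l$ the constraints on $w_j$ and $\xi_j$ in \eqref{eq:region} therefore hold strictly. We check that the velocity points strictly inwards at each of the other constraints.

On $\mathcal T_l$, Taylor's formula gives $J_0(k_j)=-\gamma_ja_j+O(\epsilon^6)$ and $J_1(k_j)=\gamma_j+O(\epsilon^3)$. Omitting the index $j$, we can write \eqref{eq:c} and \eqref{eq:a} as
\[
\epsilon^{-7}c'=-\gamma a-c+O(\epsilon^5),\qquad\epsilon^{-7}a'=\gamma\re c+O(\epsilon^5).
\]
For large $l$ we have $\gamma^2\le\frac12$, and hence
\begin{align*}
\epsilon^{-7}H'&=-2|c|^2+\gamma^2(\re c)^2-\gamma^2a^2-\gamma a\re c+O(\epsilon^8)\\
&\le-|c|^2-\tfrac12\gamma^2a^2+O(\epsilon^8)\le-\tfrac14\gamma^2H+O(\epsilon^8).
\end{align*}
Where $H=\epsilon_l^6$, the first term has order $\epsilon_l^7$. So $H'<0$ there for large $l$.

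Where $\epsilon=\epsilon_l$, we have $|w_0|\to1$ and, by \eqref{eq:u}, $u_j\to\pi z_j$, uniformly as $l\to\infty$. Thus $R_s\to(\pi-3)^2<1$. Since $\epsilon^{-5}|\xi|^2=O(\epsilon)$, it follows that $\epsilon'>0$. Where $\epsilon=2\epsilon_l$, we have $|w_0|\to2$, so that $R_s>2$ and $\epsilon'<0$. Hence $\mathcal T_l$ is forward invariant for all large $l$.

\emph{Step 6: The polynomial vector field.}
Let $d=4n+9$. Let $Y_1,\dots,Y_d$ be the vertices of $\Sigma$ and $\mu_1,\dots,\mu_d$ its barycentric coordinates. Put $\Pi=\prod_i\mu_i$ and $\Pi_i=\prod_{i'\ne i}\mu_{i'}$. For $x\in\mathbb C^d\setminus\{0\}$ set
\[
\epsilon=|x|^2,\qquad y=|x|^{-2}\sum_i|x_i|^2Y_i.
\]
This maps $\mathbb C^d\setminus\{0\}$ onto $\Sigma\times(0,\infty)$, and $|x_i|^2=\epsilon\mu_i(y)$. Define
\[
U_s(x)_i=\tfrac12x_i\,\epsilon^K\Big(\Pi_i\langle\nabla\mu_i,f\rangle+\epsilon^{-1}\big(\Pi h_s-\epsilon^{M+1}\big)\Big).
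\]
For a large integer $K$ this is a polynomial vector field with coefficients in $\Q[s]$ and without constant or linear terms. Along $\dot x=\Omega x+U_s(x)$ we have
\[
\tfrac d{dt}|x_i|^2=\epsilon^K\Big(\epsilon\Pi\langle\nabla\mu_i,f\rangle+\mu_i\big(\Pi h_s-\epsilon^{M+1}\big)\Big).
\]
Because $\sum_i\mu_i=1$ and $\sum_i\nabla\mu_i=0$, this gives
\begin{equation}\label{eq:fold}
\dot y=\epsilon^K\Pi f,\qquad\dot\epsilon=\epsilon^K\big(\Pi h_s-\epsilon^{M+1}\big).
\end{equation}

Put $N=2(K+M+1)$ and regard $L$ as a function of $x$. It depends only on the $|x_i|^2$, so $\langle\nabla L,\Omega x\rangle=0$. The expansions of $L$ and $\nabla L$ follow from \eqref{eq:L} and $D_xy=O(|x|^{-1})$. If $\nu\notin E$, then \eqref{eq:decrease}, \eqref{eq:fold} and $\Pi\ge0$ give
\[
\langle\nabla L,U_{1/\nu}\rangle\le-\epsilon^{K+M+1}\partial_\epsilon L\le-\tfrac12|x|^N
\]
on a punctured ball that does not depend on $\nu$. This is (i).

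Finally, let $\nu\in E$. A perturbation $\Delta=O(|x|^{N+1})$ changes both equations in \eqref{eq:fold} by $O(|x|^N)=O(\epsilon^{K+M+1})$. On the region \eqref{eq:region}, $\Pi$ has a positive lower bound independent of $l$. Dividing by $\epsilon^K\Pi$, we obtain \eqref{eq:aux} with errors $O(\epsilon^{M+1})$. By Step 5 the preimages of the sets $\mathcal T_l$ are forward invariant for large $l$. They are compact, have non-empty interior and lie in $\{\epsilon_l\le|x|^2\le2\epsilon_l\}$. This proves (ii).
\end{proof}

\end{document}
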